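# Nonexpansive Polyhedral Hybrid Systems are Conservative: A Proof Without Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a dynamical system on $\mathbb R^n$ with finitely many polyhedral regions, each carrying its own constant drift, and with convex combinations of the drifts allowed where regions meet. Sharifnassab, Tsitsiklis, and Golestani proved that if such a system is nonexpansive in the Euclidean norm, then it is the negative subgradient flow of a convex piecewise linear function. We give a short proof of their full theorem, including its extension to well-formed nonexpansive finite-partition systems. We integrate the drift along rays from the origin. On each region, the result differs from a linear function by a term that is continuous and takes only countably many values, and is therefore constant. No conservation law for cycles, local or global, is needed.

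## 1. Introduction

In this paper we revisit *polyhedral hybrid systems*, in which $\mathbb R^n$ is tiled by finitely many polyhedra $\mathcal D_i$ and the state moves with a fixed velocity $\mu_i$ inside $\mathcal D_i$. Fluid models of scheduling rules such as Max-Weight [12] are the motivating examples. Sharifnassab, Tsitsiklis, and Golestani [9] showed that if a system of this kind is *nonexpansive* (trajectories never move apart in Euclidean distance), then it is *conservative*: it is the negative subgradient flow of a convex potential. They also obtained this conclusion, at the level of trajectories, for well-formed nonexpansive systems whose finitely many regions are not assumed to be polyhedral.

Their proof assigns weights to pairs of adjacent regions and shows that the weights sum to zero around cycles. It treats small cycles first, using a uniform radius obtained from a linear program, and then reaches large cycles by an inductive decomposition. A separate argument shows that the regions of the more general systems are polyhedra.

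The geometric heart of the result has an earlier history in mechanism design. Nonexpansiveness makes the negative drift a monotone map, and a theorem of Saks and Yu [8] says, in effect, that a finite-valued monotone map on a convex set selects subgradients of a convex function. The simplest earlier proof that we know is that of Archer and Kleinberg [1]; another is given by Ashlagi et al. [2]. The argument of [1] also has two stages: line integrals are shown to vanish around sufficiently small triangles, and a local-to-global theorem is then applied. Other proofs invoke a characterization of power diagrams [5], or homology and the nerve theorem [6].

Our proof uses none of these results and omits both stages. We write down the only candidate for the potential,

$$\Psi(x)=-\int_0^1\mu(tx)^Tx\,dt,$$

where $\mu(z)$ is the drift of a region containing $z$. By bounded convergence, $\Psi$ is continuous. By summation by parts, $\Psi(x)+\mu_i^Tx$ takes only countably many values on $\mathcal D_i$. The intermediate value theorem then makes it constant there, and convexity of $\Psi$ is checked along a segment.

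The formula for $\Psi$ is the classical one from the Poincaré lemma, and its one-dimensional version underlies Myerson's payment formula [7]. Connectedness is also a known route to the *uniqueness* of payments when there are finitely many outcomes [4]. What is new, to our knowledge, is the use of continuity and counting to prove the *existence* of the potential. The routine steps that pass between trajectories, monotonicity, and tilings are condensed from [9]. We prove all of them here.

Section 2 gives the definitions and states the theorem. Section 3 derives it from three lemmas, which are proved in the appendices; the main argument is in Appendix B. Section 4 compares the proof with earlier ones and lists some questions.

## 2. Definitions and Main Result

This section recalls the setting of [9] and the theorem to be proved.

### 2.1. Definitions

We write $\|\cdot\|$ for the Euclidean norm, $A^\circ$ for the interior of a set $A$, and $\operatorname{Conv}(A)$ for its convex hull.

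**Definition 2.1 (Dynamical Systems).** A *dynamical system* is a map $F:\mathbb R^n\to2^{\mathbb R^n}$. Its *trajectories* are the locally absolutely continuous functions $x:[0,\infty)\to\mathbb R^n$ with $\dot x(t)\in F(x(t))$ for almost every $t$.

**Definition 2.2 (Well-Formed Systems).** We call $F$ *well-formed* when the following hold.

- a) $F$ is upper semicontinuous: the set $\{x\mid F(x)\subseteq\mathcal V\}$ is open whenever $\mathcal V$ is open.
- b) For some constant $\alpha$, we have $\|v\|\le\alpha(1+\|x\|)$ for all $x$ and all $v\in F(x)$.
- c) All values of $F$ are closed and convex.

**Definition 2.3 (Nonexpansive Systems).** We call $F$ *nonexpansive* when $t\mapsto\|x(t)-y(t)\|$ is nonincreasing for all trajectories $x(\cdot)$ and $y(\cdot)$.

Such a system has at most one trajectory from each initial state. We now introduce the three classes of systems to be compared.

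**Definition 2.4 (Finite-Partition Systems).** We call $F$ a *finite-partition* system when there are distinct vectors $\mu_1,\dots,\mu_m$ such that every $F(x)$ contains at least one of them.

**Definition 2.5 (Polyhedral Tilings).** A *polyhedral tiling* is a finite family of closed convex polyhedra that cover $\mathbb R^n$ and whose interiors are nonempty and pairwise disjoint.

**Definition 2.6 (Polyhedral Hybrid Systems).** A polyhedral tiling $\mathcal D_1,\dots,\mathcal D_m$ and distinct vectors $\mu_1,\dots,\mu_m$ determine the *polyhedral hybrid system* $F(x)=\operatorname{Conv}\{\mu_i\mid x\in\mathcal D_i\}$.

**Definition 2.7 (FPCS Systems).** A *Finitely Piecewise Constant Subgradient (FPCS)* system is a system $F=-\partial\Phi$, where $\partial$ denotes the subdifferential and

$$\Phi(x)=\max_{1\le i\le m}\ell_i(x),\qquad \ell_i(x)=-\mu_i^Tx+b_i. \tag{2.1}$$

We will use two textbook facts, both of which are also used in [9].

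- *Existence of trajectories* [11, Theorem 4.3]. A well-formed system with nonempty values has a trajectory from every initial state.
- *Subdifferential of a maximum* [3, Section 3.1.1]. For $\Phi$ as in (2.1),

$$-\partial\Phi(x)=\operatorname{Conv}\{\mu_i\mid \ell_i(x)=\Phi(x)\}. \tag{2.2}$$

### 2.2. Main Result

The following is the main theorem of [9].

**Theorem 2.8.** *For a nonexpansive dynamical system $F$, the following hold.*

- *a) $F$ is an FPCS system exactly when it is a polyhedral hybrid system.*
- *b) In that case, $F$ is also a well-formed finite-partition system.*
- *c) If $F$ is a well-formed finite-partition system, then there is a system $F'$, both polyhedral hybrid and FPCS, such that $F'(x)\subseteq F(x)$ for all $x$, and $F$ and $F'$ have the same trajectory from every initial state.*

## 3. Proof of Theorem 2.8

Parts (a) and (c) follow from the same three lemmas. We state them without assuming that the regions are polyhedra.

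### 3.1. Part (a): Equivalence of nonexpansive polyhedral hybrid and FPCS systems

The first lemma turns nonexpansiveness into an inequality between regions.

**Lemma 3.1 (Monotonicity).** *Let $F$ be well-formed and nonexpansive, with nonempty values. For $i=1,\dots,m$, let $\mathcal U_i$ be an open set on which $\mu_i\in F(x)$, and let $\mathcal D_i$ be its closure. Then*

$$(\mu_i-\mu_j)^T(x-y)\le0\qquad\text{for all } i,j \text{ and all } x\in\mathcal D_i,\ y\in\mathcal D_j. \tag{3.1}$$

The proof, in Appendix A, compares two straight-line motions. The next lemma carries the difficulty of the theorem. Its statement is essentially the Saks–Yu theorem on $\mathbb R^n$.

**Lemma 3.2 (Existence of a Potential).** *Let $\mathcal D_1,\dots,\mathcal D_m$ be nonempty sets that cover $\mathbb R^n$, and let $\mu_1,\dots,\mu_m$ satisfy (3.1). Then the constants $b_i$ in (2.1) can be chosen so that $\Phi=\ell_i$ on $\mathcal D_i$, for every $i$.*

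The proof, in Appendix B, is the counting argument outlined in the introduction. Once the potential is available, the shape of the regions can be read off from it.

**Lemma 3.3 (Recovering the Tiling).** *Let $\Phi$ be as in (2.1), with distinct $\mu_i$. Let $\mathcal D_1,\dots,\mathcal D_m$ be closed sets with nonempty interiors that cover $\mathbb R^n$, and suppose that $\Phi=\ell_i$ on $\mathcal D_i$ for every $i$. Then these sets form a polyhedral tiling, and*

$$-\partial\Phi(x)=\operatorname{Conv}\{\mu_i\mid x\in\mathcal D_i\}\qquad\text{for all }x. \tag{3.2}$$

The proof is in Appendix C.

Now let $F$ be a nonexpansive polyhedral hybrid system. It is well-formed, as we check directly from the definitions in Section 3.2. Each region $\mathcal D_i$ is closed and convex with nonempty interior, so it is the closure of $\mathcal U_i=\mathcal D_i^\circ$. Lemma 3.1 gives (3.1), Lemma 3.2 gives $\Phi$, and Lemma 3.3 gives $F=-\partial\Phi$. Thus $F$ is an FPCS system.

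Conversely, let $F=-\partial\Phi$, and write $\Phi$ in the form (2.1) with as few terms as possible. Since no term can be dropped, each $\ell_i$ strictly exceeds all the others at some point. Hence the $\mu_i$ are distinct, and each closed set $\mathcal D_i=\{x\mid\ell_i(x)=\Phi(x)\}$ has nonempty interior. These sets cover $\mathbb R^n$, so Lemma 3.3 shows that $F$ is a polyhedral hybrid system.

### 3.2. Part (b): Well-formedness and the finite-partition property

Let $F$ be any polyhedral hybrid system. Each $F(x)$ is compact and convex, contains some $\mu_i$, and lies in the bounded set $\operatorname{Conv}\{\mu_1,\dots,\mu_m\}$. Because the regions are closed and finite in number, a point $y$ close enough to $x$ lies only in regions that contain $x$. For such $y$ we have $F(y)\subseteq F(x)$, which gives upper semicontinuity. Thus $F$ is a well-formed finite-partition system.

### 3.3. Part (c): From a finite-partition system to a polyhedral hybrid system

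Let $F$ be a well-formed nonexpansive finite-partition system with vectors $\mu_1,\dots,\mu_m$. The sets $\mathcal R_i=\{x\mid\mu_i\in F(x)\}$ cover $\mathbb R^n$. They are closed, by upper semicontinuity with $\mathcal V=\mathbb R^n\setminus\{\mu_i\}$.

Let $\mathcal U_i=\mathcal R_i^\circ$, and let $\mathcal D_i\subseteq\mathcal R_i$ be the closure of $\mathcal U_i$. The boundary of a closed set is nowhere dense, and so is a finite union of such boundaries. Hence $\bigcup_i\mathcal U_i$ is dense, and the $\mathcal D_i$ cover $\mathbb R^n$. We discard the indices for which $\mathcal U_i$ is empty.

Lemmas 3.1, 3.2, and 3.3 now apply in turn. They show that the $\mathcal D_i$ form a polyhedral tiling, and that the polyhedral hybrid system

$$F'(x)=\operatorname{Conv}\{\mu_i\mid x\in\mathcal D_i\}$$

is an FPCS system. Since $\mathcal D_i\subseteq\mathcal R_i$ and $F(x)$ is convex, we have $F'(x)\subseteq F(x)$.

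Finally, fix an initial state. By Section 3.2, $F'$ is well-formed, so it has a trajectory from that state. Every such trajectory is also a trajectory of $F$, and $F$ has at most one. The two systems therefore have the same unique trajectory, which completes the proof of the theorem. ∎

## 4. Discussion

We close with a comparison to earlier proofs and two questions about the method.

### 4.1. Our Proof

The proof in [9] and ours start from the same observation: $(\mu_i-\mu_j)^Tz$ has a constant value $c_{ij}$ on $\mathcal D_i\cap\mathcal D_j$. The work in [9] lies in showing that these constants cancel around cycles. In [1], the corresponding work is to show that line integrals cancel around small loops, and then around all loops.

We never establish any cancellation. We use only that the $c_{ij}$ have countably many finite sums, which is true of any finite list of numbers. As a result, the proof has no closed curves, no uniform local scale, and no subdivision of loops, and it makes no appeal to cyclic monotonicity or simple connectedness. Moreover, Lemma 3.2 applies to regions of arbitrary shape, so in Part (c) their polyhedral structure is a consequence of the potential and needs no separate proof.

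The argument of Appendix B also applies in two wider settings. First, $\mathbb R^n$ can be replaced in Lemma 3.2 by any nonempty convex subset $C$, by placing the origin in $C$ and taking closures relative to $C$. This recovers the Saks–Yu theorem on convex domains. Second, Lemma 3.2 holds for countably many closed convex regions, provided that every bounded set meets only finitely many of them. Indeed, the $c_{ij}$ still have countably many finite sums, and every other use of finiteness takes place in a bounded set.

### 4.2. Open Problems

The following questions ask how far the method reaches toward problems posed in [9].

- a) Is there an equally short argument for countably many regions that are allowed to accumulate? The sum in (B.4) would become an infinite series, and its values would no longer be confined to an obvious countable set.
- b) Can the counting argument handle a nonexpansive system that is a negative subgradient field, not necessarily constant, on each region of a polyhedral tiling? The natural replacements for the $c_{ij}$ are the differences of the local potentials on the intersections of regions.

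## Appendix A. Proof of Lemma 3.1

Let $x\in\mathcal U_i$ and $y\in\mathcal U_j$. On some interval $[0,\tau]$ with $\tau>0$, the motions $x+t\mu_i$ and $y+t\mu_j$ stay in $\mathcal U_i$ and $\mathcal U_j$, respectively, and so satisfy the differential inclusion. By existence of trajectories, both can be continued for all later times. Nonexpansiveness gives

$$\|x-y+t(\mu_i-\mu_j)\|^2\le\|x-y\|^2,\qquad 0\le t\le\tau.$$

Expanding, dividing by $t$, and letting $t\downarrow0$ yields $(\mu_i-\mu_j)^T(x-y)\le0$. The inequality passes to the closures by continuity. ∎

## Appendix B. Proof of Lemma 3.2

The left side of (3.1) is affine in $(x,y)$. Replacing each $\mathcal D_i$ by its closed convex hull therefore preserves the hypothesis, and only strengthens the conclusion. So we assume that the regions are closed and convex. Each region then meets a given line segment in a closed interval, possibly empty. The endpoints of these intervals cut the segment into finitely many closed *pieces*, each contained in some region.

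If $z,z'\in\mathcal D_i\cap\mathcal D_j$, then (3.1) applies to both $(z,z')$ and $(z',z)$, so that $(\mu_i-\mu_j)^T(z-z')=0$. Hence there are constants $c_{ij}$ with

$$(\mu_i-\mu_j)^Tz=c_{ij}\qquad\text{for all }z\in\mathcal D_i\cap\mathcal D_j. \tag{B.1}$$

Let $\mu(z)=\mu_i$, where $i$ is the smallest index with $z\in\mathcal D_i$. This is a bounded Borel function, and we define

$$\Psi(x)=-\int_0^1\mu(tx)^Tx\,dt. \tag{B.2}$$

Fix $x$. If $tx\in\mathcal D_i\cap\mathcal D_j$, then $t(\mu_i-\mu_j)^Tx=c_{ij}$, which determines $t$ unless $\mu_i^Tx=\mu_j^Tx$. Thus, for all but finitely many $t\in[0,1]$,

$$\mu(tx)^Tx=\mu_j^Tx\qquad\text{for every }j\text{ with }tx\in\mathcal D_j. \tag{B.3}$$

**Step 1: $\Psi$ is continuous.** Fix $x$, and a value of $t$ for which (B.3) holds. Since the regions are closed, for $y$ near $x$ the point $ty$ lies only in regions that contain $tx$. For such $y$, (B.3) gives $\mu(ty)^Tx=\mu(tx)^Tx$. Hence $\mu(ty)^Ty\to\mu(tx)^Tx$ as $y\to x$. By bounded convergence [10, Theorem 1.34], $\Psi(y)\to\Psi(x)$.

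**Step 2: $\Psi$ is affine on each region.** Let $x\in\mathcal D_i$. Cutting the segment from $0$ to $x$ into pieces gives $0=t_0<\dots<t_k=1$ and indices $j_1,\dots,j_k$ such that $tx\in\mathcal D_{j_r}$ for $t\in[t_{r-1},t_r]$. Put $j_{k+1}=i$, so that $t_rx\in\mathcal D_{j_r}\cap\mathcal D_{j_{r+1}}$ for $r=1,\dots,k$. Using (B.3), summation by parts, and (B.1), in that order, we obtain

$$
\begin{aligned}
\Psi(x)+\mu_i^Tx
&=\mu_i^Tx-\sum_{r=1}^k(t_r-t_{r-1})\,\mu_{j_r}^Tx\\
&=\sum_{r=1}^k(\mu_{j_{r+1}}-\mu_{j_r})^T(t_rx)
=\sum_{r=1}^k c_{j_{r+1}j_r}.
\end{aligned}
\tag{B.4}
$$

There are only countably many finite sums of the constants in (B.1). So the continuous function $\Psi(x)+\mu_i^Tx$ takes countably many values on the convex set $\mathcal D_i$. By the intermediate value theorem, it equals a constant $b_i$ there. With this choice of $b_i$, we have $\Psi=\ell_i$ on $\mathcal D_i$.

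**Step 3: $\Psi=\max_j\ell_j$.** Fix an index $j$, a point $y\in\mathcal D_j$, and any $x\in\mathbb R^n$. Let $z_t=y+t(x-y)$. By Step 2, the continuous function $f(t)=\Psi(z_t)-\ell_j(z_t)$ is piecewise affine on $[0,1]$, and $f(0)=0$. On a piece contained in $\mathcal D_i$, its slope is $-(\mu_i-\mu_j)^T(x-y)$. This slope is nonnegative, by (3.1) applied to $z_t\in\mathcal D_i$ (with $t>0$) and $y\in\mathcal D_j$. Hence $f(1)\ge0$, that is, $\Psi(x)\ge\ell_j(x)$.

By Step 2, equality holds whenever $x\in\mathcal D_j$. Since the regions cover $\mathbb R^n$, we conclude that $\Psi=\max_j\ell_j=\Phi$, and so $\Phi=\ell_i$ on each $\mathcal D_i$. ∎

## Appendix C. Proof of Lemma 3.3

Fix $i$ and a point $y\in\mathcal D_i^\circ$. For $j\ne i$, the affine function $\ell_i-\ell_j$ is nonconstant and is nonnegative on $\mathcal D_i$, so it is positive at $y$. It is nonpositive on $\mathcal D_j$, so $y\notin\mathcal D_j$. In particular, the regions have disjoint interiors.

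Now suppose that $\ell_i(x)=\Phi(x)$. For every $j\neq i$, the function $\ell_i-\ell_j$ is nonnegative at $x$ and positive at $y$, hence positive at $(1-t)x+ty$ for $0<t\le1$. These points lie in no $\mathcal D_j$ with $j\ne i$, so they lie in $\mathcal D_i$. As $\mathcal D_i$ is closed, it contains $x$. Together with the hypothesis that $\Phi=\ell_i$ on $\mathcal D_i$, this gives

$$\mathcal D_i=\{x\mid\ell_i(x)=\Phi(x)\}=\{x\mid\ell_i(x)\ge\ell_j(x)\text{ for all }j\}.$$

The regions are therefore polyhedra and form a polyhedral tiling, and (3.2) follows from (2.2). ∎
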